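# A Sharp Step Size Threshold for Penalty-Uniform Convergence of the Landing Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The landing algorithm handles orthogonality constraints without retractions, and it accepts any penalty parameter $\lambda>0$. Under a local Riemannian PŁ condition it is known to converge linearly, but both the certified step size and the certified neighborhood vanish with $\lambda$. This paper determines when one step size $\alpha$ and one neighborhood serve all penalties $0<\lambda\le 1/(2\alpha)$. Besides the stability condition of Riemannian gradient descent, there is a second condition that the linearization does not reveal. It involves the oscillation $\omega$ of the Lagrange multiplier over the set of minimizers. For matrices with $r$ columns, it is void when $r=1$, reads $\alpha\omega<8$ when $r=2$, and reads $\alpha\omega<2r/(r-2)$ when $r\ge3$. These constants are exact. Beyond them, there are smooth PŁ objectives on which the algorithm circles the minimizers forever at distance $O(\lambda)$, and on which an open set of initial points is driven away from the manifold.

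## I. Introduction

Principal component analysis (PCA), spectral methods and the training of orthogonal network layers all lead to the problem

$$
\min_{x\in\mathbb R^{d\times r}} f(x)\quad\text{s.t.}\quad x\in \mathrm{St}(d,r)\triangleq\{x: x^\top x=I_r\}. \tag{1}
$$

Feasible methods return to the Stiefel manifold $\mathrm{St}(d,r)$ after each step, at the price of a matrix factorization or inversion. The *landing algorithm* [2], [3] uses only matrix products. It adds to a tangential gradient step a penalty step, of weight $\lambda$, that removes the constraint violation gradually.

Related infeasible methods [5], [6] need a sufficiently large penalty, whereas landing allows any $\lambda>0$. Sun, Chen, Garcia and Shahrampour [1] proved that it converges linearly near a set $\mathcal S$ of minimizers satisfying a local Polyak-Łojasiewicz (PŁ) condition. As $\lambda\to0$, however, their theorem requires a step size $O(\lambda)$ and an initial merit value $O(\lambda^2)$, and its contraction factor is $1-O(\lambda^3)$. Their experiments, in contrast, run landing with the hyper-parameters of Riemannian gradient descent (GD). This suggests a question:

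> *For which step sizes does landing converge on a neighborhood of $\mathcal S$ that does not depend on $\lambda$?*

One might expect every step size at which Riemannian GD is locally stable. We show that this is true at isolated minimizers and on the sphere, but false in general, because the PŁ condition allows a continuum of minimizers. An infeasible iterate slides along $\mathcal S$, and sliding creates more infeasibility. We find the exact point at which this feedback can sustain itself.

1. In Section II, we recall the algorithm and its geometry.
2. In Section III, we construct a merit function normalized by a determinant. Below the threshold, it gives linear convergence on a fixed neighborhood, with factor $1-\alpha\lambda$ for small $\lambda$ (Theorem III.7). We then prove that the threshold is exact for every $r\geq2$ (Theorem III.8).
3. In Section IV, we evaluate the threshold for PCA and describe a change of objective that removes it.

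### A. Related Literature

*1) Retraction-Free Approaches:* Landing was introduced in [2] and extended to rectangular matrices in [3], [4]. The linear rates in [1], [7] use the merit function of [3], [5], whose smoothness constant grows like $1/\lambda$. Later work avoids tuning the penalty by fixing the product of step size and penalty [8], or by taking a Newton–Schulz step [10], [11]. For the latter method, Su and Huang [11] recover the local rate of Riemannian GD. Goyens and Feppon [9] obtain global convergence through a line search. We know of no earlier result on how the region of attraction of constant-step landing actually depends on $\lambda$.

*2) Non-Isolated Minima and Nonlinear Instability:* For $C^2$ functions, PŁ minimizers form a submanifold [12]. Noise-driven motion along such manifolds is studied in [13]; here the motion is deterministic and driven by infeasibility. Shrinking regions of attraction in linearly stable systems are familiar from peaking in nonlinear control [14] and from shear flows [15]. We use these works only as analogies.

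## II. Problem Formulation

### A. Notations

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm, $\preceq$ is the semidefinite order, and $\mathrm{skew}(A)=(A-A^\top)/2$. For $x$ of full column rank, set

$$
\Delta(x)=x^\top x-I,\qquad \pi(x)=x(I+\Delta(x))^{-1/2}.
$$

The polar factor $\pi(x)$ is the point of $\mathrm{St}(d,r)$ closest to $x$.

### B. Riemannian Optimization

A vector in the tangent space $T_y$ at $y\in\mathrm{St}(d,r)$ has the form $\xi=y\Omega+Z$, with $\Omega$ skew and $y^\top Z=0$. We use twice the canonical metric, written $(\cdot,\cdot)$, with norm

$$
|\xi|^2=\|\Omega\|^2+2\|Z\|^2=2\|\xi\|^2-\|y^\top\xi\|^2 .
$$

The corresponding Riemannian gradient is

$$
\operatorname{grad}f(x)=\psi(x)x,\qquad \psi(x)=\mathrm{skew}(\nabla f(x)x^\top),
$$

and the same formula defines $\operatorname{grad}f$ off the manifold.

At a critical point $y$ of (1), we have $\nabla f(y)=yM(y)$ for a symmetric *Lagrange multiplier* $M(y)$. The Riemannian Hessian $H_y$ is the derivative of $\operatorname{grad}f$ along $T_y$. It is self-adjoint, and

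$$
(H_y\xi,\xi)=\nabla^2f(y)[\xi,\xi]-\langle M(y),\xi^\top\xi\rangle. \tag{2}
$$

### C. Retraction-Free Algorithm

With step size $\alpha>0$, the landing algorithm is

$$
x_{k+1}=x_k-\alpha\big(\operatorname{grad}f(x_k)+\lambda x_k\Delta(x_k)\big). \tag{3}
$$

As in [1], [3], we take $\beta\triangleq\alpha\lambda\le1/2$ and call $\mathrm{St}(d,r)^\epsilon=\{x:\|\Delta(x)\|\le\epsilon\}$ a *safety region*.

A subscript $+$ marks a quantity after one iteration. Let $\xi=-\alpha\operatorname{grad}f(x)$, so that $x_+=x(I-\beta\Delta)+\xi$. Since $x^\top\xi$ is skew, expanding $x_+^\top x_+$ as in [2], [3] gives, for bounded $x$,

$$
\Delta_+=(1-2\beta)\Delta+\xi^\top\xi+O\big(\beta\|\Delta\|(\|\Delta\|+\|\xi\|)\big). \tag{4}
$$

## III. Theoretical Analysis

We give the assumptions first, then the estimates behind the merit function, and finally the two main theorems.

### A. Technical Assumptions

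**Assumption III.1 (Smoothness).** The function $f$ is twice continuously differentiable.

**Assumption III.2 (Local Riemannian PŁ Condition).** The set $\mathcal S\subset\mathrm{St}(d,r)$ is nonempty and compact, and $f=f^*$ on $\mathcal S$. There are $\mu>0$ and $\delta\in(0,1)$ such that

$$
0<f(y)-f^*\le\tfrac1{2\mu}\|\operatorname{grad}f(y)\|^2
$$

for all $y\in\mathrm{St}(d,r)$ with $0<\operatorname{dist}(\mathcal S,y)\le2\delta$.

For a closed set of minimizers, the condition in [1] implies this one after $\delta$ is reduced. We normalize $f^*=0$ and define

$$
\begin{aligned}
L_{\mathcal S}&=\max_{y\in\mathcal S}\lambda_{\max}(H_y),\\
\omega&=\inf\{w\ge0:\ \exists M_0\ \ \forall y\in\mathcal S,\ \ M_0\preceq M(y)\preceq M_0+wI\},\\
\kappa_r&=\max\Big\{\frac{r-1}{2r},\frac{r-2}{r}\Big\}.
\end{aligned}
$$

We call $\omega$ the *multiplier oscillation*. For $r=1,2,3,4$, the values of $2/\kappa_r$ are $\infty,8,6,4$, and they decrease to $2$ as $r\to\infty$.

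The Jacobian of (3) at $y\in\mathcal S$ has the eigenvalues of $I-\alpha H_y$, together with $1-2\beta$. Its spectrum therefore only suggests the usual condition $\alpha L_{\mathcal S}<2$.

We measure progress by

$$
\phi(x)=f(\pi(x)),\qquad \operatorname{err}(x)=\phi(x)+\|\Delta(x)\|,
$$

and put $\mathcal U_\eta=\{x:\operatorname{dist}(\mathcal S,x)\le\delta,\ \operatorname{err}(x)\le\eta\}$. Within distance $\delta$ of $\mathcal S$, the error is continuous, nonnegative, and zero only on $\mathcal S$. Hence the neighborhoods $\mathcal U_\eta$ shrink to $\mathcal S$ as $\eta\to0$. We always take $\eta$ small enough that a step from $\mathcal U_\eta$ stays within distance $\delta$ of $\mathcal S$.

Constants may depend on $f$, $\mathcal S$ and $\alpha$, but never on $\lambda$. The symbol $o(\cdot)$ refers to $\eta\to0$, uniformly over $x\in\mathcal U_\eta$ and $\beta\in[0,1/2]$. This uniformity follows from the compactness of $\mathcal S$ and the continuity of $\nabla^2f$.

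### B. Merit Function

For $x\in\mathcal U_\eta$, let $y$ be a closest point of $\mathcal S$, let $q=\pi(x)$, and set

$$
\hat\xi=-\alpha\psi(x)q\in T_q,\qquad C=\hat\xi^\top\hat\xi,\qquad N=\alpha^2\|\psi(x)\|^2 .
$$

Since $(I-qq^\top)\psi(x)(I-qq^\top)=0$, we have $N=|\hat\xi|^2$. In particular $\|C\|\le\operatorname{tr}C\le N$. Also $\xi=\hat\xi(I+\Delta)^{1/2}$. Thus $\xi$, $\hat\xi$ and the projection $\bar\xi$ of $\xi$ onto $T_y$ differ by $o(\sqrt N)$.

**Lemma III.3 (One-Step Estimates).** Let $\alpha L_{\mathcal S}<2$. There are $a\in(0,1)$ and $K>0$ such that, on $\mathcal U_\eta$ with $\eta$ small,

$$
\Delta_+=(1-2\beta)\Delta+C+o(N+\beta\|\Delta\|), \tag{5}
$$

$$
\phi\le K(N+\|\Delta\|^2), \tag{6}
$$

$$
0\le\phi_+\le\phi-a(\phi+N)+K\|\Delta\|^2. \tag{7}
$$

*Proof.* Equation (5) follows from (4). We have $\operatorname{grad}f(q)=-\hat\xi/\alpha+O(\|\Delta\|)$, so the PŁ inequality at $q$ gives (6).

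The step $s=x_+-x$ and its image $\mathrm D\pi(x)s$ both equal $\hat\xi+O(\|\Delta\|)$. Moreover,

$$
\langle\nabla\phi(x),s\rangle=(\operatorname{grad}f(q),\mathrm D\pi(x)s),\qquad
\nabla^2\phi(y)[s,s]\le L_{\mathcal S}|\mathrm D\pi(y)s|^2 .
$$

Taylor's formula therefore yields

$$
\phi_+\le\phi-\Big(\frac1\alpha-\frac{L_{\mathcal S}}2-o(1)\Big)N+O\big(\sqrt N\|\Delta\|+\|\Delta\|^2\big).
$$

Absorb the cross term by Young's inequality, and apply (6) to half of the remaining decrease. This proves (7). ∎

Combining descent of the objective with contraction of the violation, in the spirit of [8], gives a region of attraction of size proportional to $\lambda$.

**Proposition III.4.** Let $\alpha L_{\mathcal S}<2$. There is $c>0$ such that, for $0<\lambda\le1/(2\alpha)$ and $x_0\in\mathcal U_{c\lambda}$,

$$
\operatorname{err}(x_k)\le\tfrac2a\,(1-\min\{\beta,a\})^k\operatorname{err}(x_0).
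$$

*Proof.* For small $\eta$, (5) gives $\|\Delta_+\|\le(1-\frac32\beta)\|\Delta\|+2N$. By (7), the quantity $u=\|\Delta\|+2\phi/a$ satisfies

$$
u_+\le\Big(1-\tfrac32\beta+\tfrac{2K}a\|\Delta\|\Big)\|\Delta\|+(1-a)\tfrac{2\phi}a .
$$

Thus $u\le\min\{\eta,a\beta/(4K)\}$ implies $u_+\le(1-\min\{\beta,a\})u$. Since $\operatorname{err}\le u\le\frac2a\operatorname{err}$, induction proves the claim. ∎

To reach beyond this region, we must track the direction of $\Delta$ as well as its size. Fix $w>\omega$ and a symmetric $M_0$ such that

$$
0\preceq\Sigma\triangleq M(y)-M_0\preceq wI\qquad\text{for all }y\in\mathcal S .
$$

Define a Lagrangian with this frozen multiplier, plus a gradient term:

$$
F(x)=2f(x)-\langle M_0,\Delta(x)\rangle+bN(x),\qquad b=\frac1{\alpha(2-\alpha L_{\mathcal S})}.
$$

**Lemma III.5 (Energy Balance).** Let $\alpha L_{\mathcal S}<2$. On $\mathcal U_\eta$,

$$
F=\langle\Sigma,\Delta\rangle+2\phi+bN+o(\|\Delta\|), \tag{8}
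$$

$$
F_+\le(1-2\beta)F+\langle\Sigma,C\rangle-\tfrac2\alpha N+O(\beta N)+o(N+\beta\|\Delta\|). \tag{9}
$$

*Proof.* We have $x-q=\frac12y\Delta+o(\|\Delta\|)$ and $\nabla f(y)=yM(y)$. Hence $2f(x)=2\phi+\langle M(y),\Delta\rangle+o(\|\Delta\|)$, which is (8).

Consider next the intermediate point $x'=x+\xi$. The identities $\Delta(x')=\Delta+\xi^\top\xi$ and $\langle\nabla f(x),\xi\rangle=-N/\alpha$ are exact. By (2),

$$
2f(x')-2f(x)=-\tfrac2\alpha N+(H_y\bar\xi,\bar\xi)+\langle M(y),C\rangle+o(N).
$$

Also $-\alpha\operatorname{grad}f(x')=(I-\alpha H_y)\bar\xi+o(\sqrt N)$. The spectrum of $H_y$ lies in $[0,L_{\mathcal S}]$, so

$$
N(x')=|(I-\alpha H_y)\bar\xi|^2+o(N)\le N-b^{-1}(H_y\bar\xi,\bar\xi)+o(N).
$$

The Hessian terms cancel in $F$, leaving

$$
F(x')\le F+\langle\Sigma,C\rangle-\tfrac2\alpha N+o(N).
$$

Finally, $F$ is $C^1$ with $\nabla F(y)=2y\Sigma$, and $x_+=x'-\beta x\Delta$. Therefore

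$$
F_+=F(x')-2\beta\langle\Sigma,\Delta\rangle+o(\beta\|\Delta\|).
$$

By (6) and (8), $\langle\Sigma,\Delta\rangle=F+O(N)+o(\|\Delta\|)$. This gives (9). ∎

The gain $\langle\Sigma,C\rangle$ in (9) can exceed the dissipation $2N/\alpha$. The next inequality shows that the growth of a determinant offsets part of that gain. It is the source of the constant $\kappa_r$.

**Lemma III.6 (Trace Inequality).** Let $0\preceq\Sigma\preceq wI$ and $W\succ0$ be $r\times r$ matrices. Let $C=\hat\xi^\top\hat\xi$ for a tangent vector $\hat\xi$. Then

$$
\langle\Sigma,C\rangle-\tfrac1r\langle\Sigma,W\rangle\langle W^{-1},C\rangle\le\kappa_rw|\hat\xi|^2 .
$$

*Proof.* By scaling, take $w=1$. Write $C=\Omega^\top\Omega+Z^\top Z$ as in Section II-B. The nonzero eigenvalues of $\Omega^\top\Omega$ occur in pairs. We may therefore decompose $\Omega^\top\Omega$ into orthogonal projectors of rank two, and $Z^\top Z$ into those of rank one. This gives

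$$
C=\sum_jc_j\Pi_j,\qquad c_j\ge0,\qquad |\hat\xi|^2=2\sum_jc_j .
$$

By linearity, it suffices to bound the left side by $2\kappa_r$ when $C=UU^\top$ and $U$ has one or two orthonormal columns.

Let $s_1,s_2\in[0,1]$ be the singular values of $\Sigma^{1/2}U$, with $s_2=0$ if $U$ has one column. The nuclear norm of a product is at most the product of the Frobenius norms, so

$$
(s_1+s_2)^2\le\|\Sigma^{1/2}W^{1/2}\|^2\,\|W^{-1/2}U\|^2=\langle\Sigma,W\rangle\langle W^{-1},C\rangle .
$$

The expression to be bounded is thus at most $s_1^2+s_2^2-(s_1+s_2)^2/r$. This function is convex in each variable separately. Its maximum on $[0,1]^2$ is attained at a vertex and equals $\max\{0,\,1-1/r,\,2-4/r\}=2\kappa_r$. ∎

Our merit function involves an auxiliary scalar $m>0$ and a constant $\sigma>0$:

$$
\mathcal V(x,m)=m\exp\!\left(\frac6\sigma\cdot\frac{F(x)+(rw+1)m}{\det(\Delta(x)+mI)^{1/r}}\right). \tag{10}
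$$

### C. Penalty-Uniform Linear Convergence

**Theorem III.7.** Let Assumptions III.1 and III.2 hold, and suppose that

$$
\boxed{\ \alpha\max\{L_{\mathcal S},\ \kappa_r\omega\}<2.\ } \tag{11}
$$

There are $\eta_0,K_0>0$ and $a\in(0,1)$, independent of $\lambda$, with the following property. For every $0<\lambda\le1/(2\alpha)$ and every $x_0\in\mathcal U_{\eta_0}$, the iterates (3) satisfy

$$
\operatorname{err}(x_k)\le K_0\,(1-\min\{\alpha\lambda,a\})^k\operatorname{err}(x_0)\qquad(k\ge0),
$$

and they converge linearly to a point of $\mathcal S$.

*Proof.* For any fixed $\beta_0>0$, Proposition III.4 covers $\beta\ge\beta_0$. We treat $\beta\le\beta_0$, and we may assume $\operatorname{err}(x_0)>0$.

*Step 1: Constants.* Choose $w>\omega$ with $\sigma\triangleq1/\alpha-\kappa_rw/2>0$, and put $\bar w=rw+1$. Fix $\varepsilon>0$ such that

$$
(w+\bar w+1)\varepsilon\le\sigma,\qquad \big(1+24(\bar w+1)/\sigma\big)\varepsilon\le\tfrac12 .
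$$

With $a,K$ from Lemma III.3, set $p=a\varepsilon/8$. Choose $\beta_0\le a/4$ and $\eta\le a^2\varepsilon^2/(32K)$ small enough that, on $\mathcal U_\eta$ and for $\beta\le\beta_0$:

- the remainders in (5) and (9) are at most $\frac{\varepsilon^2}4(N+\beta\|\Delta\|)$ in norm;
- the remainder in (8) is at most $\frac{\varepsilon^2}4\|\Delta\|$ in absolute value.

Write $\theta=1-2\beta\ge1-a/2$. Define the auxiliary sequence by

$$
m_0=\operatorname{err}(x_0)/p,\qquad m_+=\theta m+R,\qquad R=\varepsilon(N+\beta m).
$$

*Step 2: Invariant inequalities.* We claim that every step taken from $\mathcal U_\eta$ preserves

$$
\Delta\succeq-\tfrac m2I,\qquad \|\Delta\|\le\tfrac{2m}\varepsilon,\qquad \phi\le pm. \tag{12}
$$

These inequalities hold initially. They imply $K\|\Delta\|^2\le 2K\eta m/\varepsilon\le apm/2$. Then (7) gives

$$
N\le\varepsilon m/4,\qquad \phi_+\le(1-a/2)pm\le pm_+ .
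$$

In particular, $m/2\le m_+\le2m$. The remainders in (5) and (9) are at most $R/2$. Consequently,

$$
\Delta_+\succeq-\tfrac12(\theta m+R)I,\qquad
\|\Delta_+\|\le\tfrac{2\theta m}\varepsilon+N+\tfrac R2\le\tfrac{2m_+}\varepsilon ,
$$

which proves the claim.

*Step 3: Decrease of the merit function.* Put

$$
W=\Delta+mI,\qquad E=F+\bar wm,\qquad J=(\det W)^{1/r}.
$$

By (12), the eigenvalues of $W$ lie in $[m/2,3m/\varepsilon]$. The same bounds at the next iterate give $m/4\le J_+\le6m/\varepsilon$. From (5), (8), (9) and $\operatorname{tr}\Sigma\le rw$, we obtain

$$
W_+\succeq\theta W+C,\qquad E\ge\langle\Sigma,W\rangle\ge0,
$$

$$
E_+\le\theta E+\langle\Sigma,C\rangle-\tfrac2\alpha N+(\bar w+1)R .
$$

Let $t=\langle W^{-1},C\rangle$. Then $t\le2N/m\le\varepsilon/2$, so $t/\theta\le\varepsilon$. We use $\det(I+P)\ge1+\operatorname{tr}P$ for $P\succeq0$, and $(1+s)^{1/r}\ge1+(1-s)s/r$ for $s\ge0$. These give

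$$
J_+\ge\theta J(1+t/\theta)^{1/r}\ge J\big(\theta+(1-\varepsilon)t/r\big).
$$

Lemma III.6 and $\langle\Sigma,C\rangle\le wN$ now yield

$$
\begin{aligned}
E_+-\frac EJJ_+
&\le\langle\Sigma,C\rangle-\frac{1-\varepsilon}r\langle\Sigma,W\rangle t-\frac2\alpha N+(\bar w+1)R\\
&\le\Big(\kappa_rw+\varepsilon w-\frac2\alpha\Big)N+(\bar w+1)R\\
&\le-\sigma N+(\bar w+1)\varepsilon\beta m .
\end{aligned}
$$

Dividing by $J_+$, and using the definition of $m_+$, we find

$$
\frac{E_+}{J_+}-\frac EJ\le-\frac{\sigma\varepsilon N}{6m}+4(\bar w+1)\varepsilon\beta,\qquad
\log\frac{m_+}m\le-(2-\varepsilon)\beta+\frac{\varepsilon N}m .
$$

The terms in $N$ cancel in the logarithm of (10). By the choice of $\varepsilon$,

$$
\mathcal V_+\le e^{-3\beta/2}\,\mathcal V\le(1-\beta)\mathcal V .
$$

*Step 4: Induction.* By (8) and Step 2, $E_0=O(m_0)$, while $J_0\ge m_0/2$. Hence $\mathcal V_0=O(\operatorname{err}(x_0))$. Choose $\eta_0\le\eta$ so that $6\mathcal V_0/\varepsilon\le\eta$ whenever $x_0\in\mathcal U_{\eta_0}$.

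Suppose that $x_0,\dots,x_k\in\mathcal U_\eta$. Since $E_k\ge0$, we have $m_k\le\mathcal V_k\le(1-\beta)^k\mathcal V_0$. Then (12) gives

$$
\operatorname{err}(x_{k+1})\le3m_{k+1}/\varepsilon\le6m_k/\varepsilon\le\eta .
$$

All iterates therefore remain in $\mathcal U_\eta$, and $\operatorname{err}(x_k)\le3(1-\beta)^k\mathcal V_0/\varepsilon$.

Finally, in both ranges of $\beta$, (7) implies $\|x_{k+1}-x_k\|=O(\sqrt{\operatorname{err}(x_k)})$. The iterates thus converge linearly, and their limit has zero error. ∎

### D. Sharpness of the Threshold

The condition involving $L_{\mathcal S}$ is dictated by the linearization. We now show that the condition involving $\omega$ cannot be relaxed, even at the conventional step size $\alpha=1/L_{\mathcal S}$.

**Theorem III.8.** Let $r\ge2$, $d\ge\max\{r,3\}$, and let $\alpha,w>0$ satisfy $\alpha\kappa_rw>2$. There is a $C^\infty$ function $f$, constant outside a compact set, whose global minimizers on $\mathrm{St}(d,r)$ form a closed curve $\mathcal S$. It satisfies Assumption III.2 with $L_{\mathcal S}=1/\alpha$ and $\omega=w$, and it has the following properties.

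1. *(Holding pattern.)* For every sufficiently small $\lambda>0$, there is a trajectory of (3) on which $\operatorname{dist}(\mathcal S,x_k)=O(\lambda)$ and $\|\Delta(x_k)\|$ is a positive constant.
2. *(Take-off.)* There are $c,\epsilon>0$ and an open set $\mathcal O$, disjoint from $\mathcal S$ and with $\mathcal S\subset\overline{\mathcal O}$, such that the iterates leave $\mathrm{St}(d,r)^\epsilon$ whenever $x_0\in\mathcal O$ and $0<\lambda\le c\operatorname{err}(x_0)$. If $d>2r$, this also holds with $\mathcal O$ a relatively open subset of $\mathrm{St}(d,r)$.

In particular, the size $\lambda$ of the region in Proposition III.4 is optimal above the threshold.

*Proof.* The idea is to make the infeasibility accumulated along a curve push the iterate further along it.

*Step 1: The curve.* We construct $y_0\in\mathrm{St}(d,r)$ and skew matrices $A,B$ such that the action $\Gamma_tx=e^{tA}xe^{-tB}$ is periodic in $t$. Let $\zeta=Ay_0-y_0B$ be its velocity at $y_0$. Let $\mathcal BY=YB-BY$, a skew-adjoint operator on symmetric matrices. We require:

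- $|\zeta|^2=2$, and $\Pi=\zeta^\top\zeta$ is an orthogonal projector;
- the orthogonal projection $\Pi_0$ of $\Pi$ onto $\ker\mathcal B$ satisfies

$$
\|\Pi\|^2-\|\Pi_0\|^2=2\kappa_r. \tag{13}
$$

The matrices $y_0$ and $A$ below are padded with zeros when $d$ is larger.

For $r=2$, let $s=1/\sqrt3$ and

$$
y_0=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\quad
B=\begin{pmatrix}0&-s\\s&0\end{pmatrix},\quad
A=\begin{pmatrix}0&-s&-1\\s&0&0\\1&0&0\end{pmatrix}.
$$

The rotation frequencies are $s$ and $2s$, so the action is periodic. The only nonzero entry of $\zeta$ is $\zeta_{31}=1$. Hence $|\zeta|^2=2$, $\Pi=\operatorname{diag}(1,0)$ and $\Pi_0=I/2$, as required.

For $r\ge3$, put $n_j=2j-r-1$ for $1\le j\le r$. Take a real skew matrix $B_0$ with eigenvalues $\mathrm in_j$ and orthonormal eigenvectors $\varphi_j$ satisfying $\overline{\varphi_j}=\varphi_{r+1-j}$. Choose $\nu>0$ such that the numbers

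$$
p_j=\frac2r\cdot\frac{\nu^2}{\nu^2+n_j^2}
$$

sum to one. This is possible because the sum tends to at most $2/r$ as $\nu\to0$, and to $2$ as $\nu\to\infty$.

The vector $u=\sum_j\sqrt{p_j}\varphi_j$ is real and has unit norm. Since $\sum_jp_jn_j^2=\nu^2$, the vector $v=B_0u/\nu$ also has unit norm, and $v\perp u$. Take

$$
y_0=I-2uu^\top,\qquad A=B=B_0/(2\nu).
$$

The action is periodic because the $n_j$ are integers. We compute $\zeta=-(uv^\top+vu^\top)$, so $\Pi=uu^\top+vv^\top$ and $|\zeta|^2=2$. Moreover,

$$
\varphi_j^*\Pi\varphi_j=p_j(1+n_j^2/\nu^2)=2/r .
$$

As $B$ has simple eigenvalues, $\Pi_0$ is the diagonal part of $\Pi$ in this basis. Thus $\Pi_0=\frac2rI$, and (13) holds.

In both cases, $\mathcal S=\{\Gamma_ty_0\}$ is a nontrivial orbit of a circle action, hence an embedded closed curve.

*Step 2: The objective.* For $y=\Gamma_ty_0$, define

$$
\Pi(y)=(Ay-yB)^\top(Ay-yB)=e^{tB}\Pi e^{-tB}.
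$$

For $q\in\mathrm{St}(d,r)$ near $\mathcal S$, let $d_{\mathcal S}(q)$ be its Riemannian distance to $\mathcal S$, and let $P(q)$ be its closest point in that distance. Near $\mathcal S$, set

$$
f(x)=\frac1{2\alpha}d_{\mathcal S}(\pi(x))^2+\frac w2\big\langle\Pi(P(\pi(x))),\Delta(x)\big\rangle .
$$

This function is smooth by the tubular neighborhood theorem. Extend it by interpolating to the constant $1$ with a smooth cutoff.

On the manifold, $f$ is positive off $\mathcal S$, and $|\operatorname{grad}f|^2=2f/\alpha$ near $\mathcal S$. So Assumption III.2 holds. The Hessian is $1/\alpha$ times the projector onto the normal space of the curve, so $L_{\mathcal S}=1/\alpha$. The multiplier is $M(y)=w\Pi(y)$, so $\omega\le w$.

*Step 3: The iteration in a moving frame.* Let $\exp$ be the Riemannian exponential at $y_0$. For $z\in T_{y_0}$ with $(z,\zeta)=0$ and for symmetric $\Delta$, put

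$$
X(z,\Delta)=\exp(z)(I+\Delta)^{1/2},\qquad \rho=|z|+\|\Delta\| .
$$

The map $(t,z,\Delta)\mapsto\Gamma_tX(z,\Delta)$ has the invertible differential $t\zeta+z+\frac12y_0\Delta$ at the origin, so it is a chart. Near $\mathcal S$, the function $f$ is $\Gamma$-invariant, and (3) commutes with $\Gamma$. Writing $X(z,\Delta)_+=\Gamma_tX(z',\Delta')$ therefore defines a reduced iteration $(z,\Delta)\mapsto(z',\Delta')$, smooth in $(z,\Delta,\beta)$.

Let $f_\Delta(q)=f(q(I+\Delta)^{1/2})$. At $x=q(I+\Delta)^{1/2}$, the chain rule gives $\operatorname{grad}f(x)=\operatorname{grad}f_\Delta(q)(I+\Delta)^{1/2}$; compare [4]. The gradient of $d_{\mathcal S}^2/2$ at $\exp(z)$ is $z+O(|z|^2)$. The derivative of $\Pi\circ P$ at $y_0$ is $-\mathcal B\Pi$ along $\zeta$, and zero on the orthogonal complement. Since $|\zeta|^2=2$,

$$
\xi=-z+\ell(\Delta)\zeta+O(\rho^2),\qquad \ell(\Delta)\triangleq\frac{\alpha w}4\langle\mathcal B\Pi,\Delta\rangle .
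$$

It follows that

$$
x_+=y_0+\ell(\Delta)\zeta+\tfrac12(1-2\beta)y_0\Delta+O(\rho^2),
$$

so $t=\ell(\Delta)+O(\rho^2)$ and $z'=O(\rho^2)$. Using $\Delta'=e^{t\mathcal B}\Delta_+$ and (4), we obtain

$$
\begin{aligned}
z'&=O(\rho^2),\\
\Delta'&=(1-2\beta)\Delta+\ell(\Delta)\mathcal B\Delta+(\ell(\Delta)\zeta-z)^\top(\ell(\Delta)\zeta-z)+O(\rho^3+\beta\rho^2).
\end{aligned} \tag{14}
$$

At $z=0$, the quadratic part is $\ell(\Delta)\mathcal A\Delta$, where $\mathcal AY\triangleq\mathcal BY+\ell(Y)\Pi$.

*Step 4: The spectrum of $\mathcal A$.* Let $\Pi_j$, $j\ge1$, be the components of $\Pi$ in the eigenspaces of $-\mathcal B^2$ with eigenvalues $g_j>0$. For $\operatorname{Re}s>0$, the rank-one determinant formula gives $\det(s-\mathcal A)=\det(s-\mathcal B)(1-\chi(s))$, where

$$
\chi(s)=\ell\big((s-\mathcal B)^{-1}\Pi\big)=\frac{\alpha w}4\sum_{j\ge1}\frac{g_j\|\Pi_j\|^2}{s^2+g_j}.
$$

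Taking imaginary parts shows that $\chi(s)=1$ forces $s^2$, and hence $s$, to be real. On $(0,\infty)$, we have $\chi'<0$ and $\chi(\infty)=0$. By (13),

$$
\chi(0^+)=\alpha\kappa_rw/2>1 .
$$

Thus $\mathcal A$ has one simple eigenvalue $\gamma>0$, and its other eigenvalues have nonpositive real part. An eigenvector for $\gamma$ is

$$
W_*=(\gamma-\mathcal B)^{-1}\Pi=\int_0^\infty e^{-\gamma t}e^{-tB}\Pi e^{tB}\,dt\succeq0,\qquad \ell(W_*)=1 .
$$

*Step 5: Holding pattern.* Substitute $(z,\Delta)=\beta(\hat z,Y)$. By (14) and Taylor's formula, the map

$$
(\hat z,Y,\beta)\mapsto\big((z'-z)/\beta,\ (\Delta'-\Delta)/\beta^2\big)
$$

extends smoothly to $\beta=0$. There its first component is $-\hat z$. When also $\hat z=0$, its second component is $-2Y+\ell(Y)\mathcal AY$. Both vanish at $(\hat z,Y)=(0,2W_*/\gamma)$.

At this point, the derivative of the second component with respect to $Y$ is

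$$
\tfrac2\gamma(\mathcal A-\gamma)+2W_*\ell(\cdot).
$$

It sends $W_*$ to $2W_*$, and it is invertible modulo $W_*$ because $\gamma$ is simple. The full Jacobian in $(\hat z,Y)$ is block triangular, hence invertible.

For every small $\beta>0$, the implicit function theorem gives a fixed point with $z=O(\beta^2)$ and $\Delta=2\beta W_*/\gamma+O(\beta^2)$. The corresponding trajectory is $x_k=\Gamma_{kt}x_0$, with $t=2\beta/\gamma+O(\beta^2)$. This proves the first property.

*Step 6: Take-off.* Let $\mathcal Y$ be the $\mathcal A$-invariant complement of $W_*$. By Step 4 and Lyapunov's theorem, it has an inner product for which $\langle Y,\mathcal AY\rangle_\star\le\frac\gamma2\|Y\|_\star^2$. Rescale it so that $|\ell(Y)|\le\frac12\|Y\|_\star$. Consider the open set

$$
\mathcal K=\{(z,\,hW_*+Y):\ h>0,\ Y\in\mathcal Y,\ \|Y\|_\star<h,\ |z|<h^{3/2}\}.
$$

On $\mathcal K$, the number $\ell=\ell(\Delta)$ lies in $[h/2,3h/2]$. If $h$ is small and $\beta\le\gamma h/16$, then (14) gives $z'=O(h^2)$ and

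$$
h'=(1-2\beta+\gamma\ell)h+O(h^{5/2}),\qquad
\|Y'\|_\star\le(1-2\beta+\tfrac\gamma2\ell)h+O(h^{5/2}).
$$

Hence there is $h_*>0$, independent of $\beta$, such that $16\beta/\gamma\le h\le h_*$ implies

$$
(z',\Delta')\in\mathcal K,\qquad h'\ge h+\gamma h^2/4 .
$$

So $h$ increases until it exceeds $h_*$. On this part of $\mathcal K$, both $\|\Delta\|$ and the error are comparable to $h$. The second property follows, with $\mathcal O$ the set of all $\Gamma_tX(z,\Delta)$ such that $(z,\Delta)\in\mathcal K$ and $h<h_*$.

Now suppose $d>2r$. Let $z_*$ have $W_*^{1/2}$ in its last $r$ rows and zeros elsewhere. Both $y_0$ and $\zeta$ vanish in those rows. Thus $z_*\in T_{y_0}$, $(z_*,\zeta)=0$ and $z_*^\top z_*=W_*$.

Start at the feasible point $\Gamma_t\exp(\tau\hat z)$, with $\hat z$ in a small fixed neighborhood of $z_*$, $\tau>0$ small, and $\beta\le\gamma\tau^2/32$. Two applications of (14) give

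$$
z_2=O(\tau^4),\qquad \Delta_2=\tau^2\hat z^\top\hat z+O(\tau^3).
$$

This point lies in $\mathcal K$ with $h\ge\tau^2/2$, so the preceding argument applies. These initial points form an open subset of $\mathrm{St}(d,r)$, and their error is comparable to $\tau^2$.

*Step 7: The value of $\omega$.* Since $M=w\Pi(\cdot)$, we have $\omega=w\omega_1$, where $\omega_1\le1$ does not depend on $w$. If $\omega_1<1$, some $w$ would satisfy $\alpha\kappa_rw\omega_1<2<\alpha\kappa_rw$. The holding patterns for that $w$ would contradict Theorem III.7. Hence $\omega=w$. ∎

## IV. Examples

### A. Isolated Minimizers and the Sphere

If $\mathcal S$ is a single point, then $\omega=0$. If $r=1$, then $\kappa_r=0$. In both cases (11) reduces to $\alpha L_{\mathcal S}<2$. The first case includes the weighted PCA task of [1] whenever the leading $r+1$ eigenvalues are distinct. The PŁ condition for such quadratic objectives is proved in [16].

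### B. Principal Subspaces

Let $f(x)=-\langle Gx,x\rangle$, where $G$ is symmetric with eigenvalues $s_1\ge\dots\ge s_r>s_{r+1}\ge\dots\ge s_d$. The minimizers are all orthonormal bases of the leading eigenspace.

By (2), the nonzero Hessian eigenvalues are $s_i-s_j$ for $i\le r<j$, so $L_{\mathcal S}=s_1-s_d$. The multipliers are $-2Q^\top\operatorname{diag}(s_1,\dots,s_r)Q$ with $Q$ orthogonal, so $\omega\le2(s_1-s_r)<2L_{\mathcal S}$. Theorem III.7 therefore covers $\alpha\le1/L_{\mathcal S}$ for every $r$, and all of $\alpha<2/L_{\mathcal S}$ for $r\le4$.

### C. Removing the Second Condition

The ExPen method [6] evaluates the objective at an auxiliary point, through

$$
\tilde f(x)=f\big(x(I-\tfrac12\Delta(x))\big).
$$

This function equals $f$ on the manifold and has zero normal derivative there. Its multiplier vanishes, so landing applied to $\tilde f$ is penalty-uniform for all $\alpha<2/L_{\mathcal S}$. The auxiliary point, which [1] counts as a cost of ExPen, thus rules out the behavior in Theorem III.8.

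## V. Conclusion

Under the local Riemannian PŁ condition, landing converges linearly on a penalty-independent neighborhood when $\alpha\max\{L_{\mathcal S},\kappa_r\omega\}<2$. Above the multiplier threshold, the largest neighborhood $\mathcal U_\eta$ on which it converges can have $\eta$ of order $\lambda$, although the linearization shows no instability.

We have not treated the equality case $\alpha\kappa_r\omega=2$, and the constants $\eta_0$ and $K_0$ are not explicit. It would also be useful to find the corresponding threshold for landing with momentum and for other choices of the tangent metric.
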